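# Fully Distributed Consensus of Linear Multi-agent Systems on Directed Graphs with Byzantine Links and an Unknown Leader Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wen, Duan and Ren showed that stabilizable linear agents can follow a leader with zero input over a directed graph without global information. Their theorem requires every relative measurement to be correct. This note allows some links to report arbitrary values and the leader to have a bounded input of unknown size. Besides the agent model, a follower needs only a description of the faults possible on its own links, such as a bound on their number. Under a graph condition that reduces to the spanning tree condition when there are no faults, an adaptive protocol achieves exact consensus. Its gains converge, with bounds independent of the attack. A sign term handles the leader's input, and a time-weighted adaptive law gives exponential convergence. For agents that are not asymptotically stable, the graph condition is necessary among deterministic, well-posed local rules that stay idle at consensus. A corresponding necessary and sufficient condition is proved for leaderless networks without disturbances or noise.

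**Index Terms.** Multi-agent system, consensus, adaptive control, directed graph, Byzantine fault.

## I. Introduction

A consensus protocol makes a group of agents agree by feeding back differences between neighbors. For general linear agents, the coupling gain needed for agreement depends on the whole graph. A protocol is called fully distributed if each agent can design and run it without such global knowledge.

Li, Wen, Duan and Ren [1] constructed a fully distributed adaptive protocol for stabilizable agents, a leader with zero input, and any directed graph with a spanning tree rooted at the leader. Later work simplified the gain and admitted disturbances [2]. Output feedback with exchanged observer states, leaderless graphs and a leader with bounded input were treated in [3]. Recent papers keep the local disagreement below a prescribed level under disturbances of unknown size [4] and cover stochastic agents [5]. All these protocols feed back a weighted sum over the neighbors, and one false link can give that sum any value.

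Resilient consensus addresses such faults by discarding extreme values [6]. The graph conditions for scalar agents are well understood [7], [8], and there are versions with leaders [9], [10]. Weakly stable linear agents are synchronized in [11]. Richer dynamics are handled in [12], [13] by observers that exchange estimates. We know of no result that tolerates Byzantine links for all stabilizable agents using only relative measurements and no global information. The difficulty is that unstable agents need gains of unknown size, while the signals that drive the adaptation are partly chosen by the attacker.

This note proves three results.

1. The conclusions of [1, Theorem 1], exact consensus and convergent gains, can be obtained with Byzantine links, an unknown bounded leader input and matched uncertainties (Theorem 1). The graph must have enough redundancy. The set of false links may change at any time.
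2. This redundancy cannot be reduced. Take any deterministic, well-posed local rules that stay idle at consensus, for agents that are not asymptotically stable. A protocol of our form succeeds on every network on which those rules succeed (Theorem 2).
3. Without disturbances or noise, both statements extend to leaderless networks if the gain grows logarithmically (Theorem 3).

Several ingredients are borrowed. Trimming and the shrinking-set argument in Lemma 5 come from [6], [7], and general families of fault sets from [14]. The necessity proof is an indistinguishability argument in the spirit of [8], [15]. The state decomposition is standard in sliding mode control [16]. An adaptive gain multiplying both a linear and a sign term was used for undirected follower graphs in [17]. Weighted maximum norms were combined with local adaptive gains in [18], and slowly varying gains go back to universal stabilization [19].

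Section II collects preliminaries and Section III states the problem. Section IV presents the protocol and proves that its graph condition is optimal. Section V treats leaderless networks, Section VI gives an example, and Section VII concludes.

## II. Mathematical Preliminaries

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm, and $r_+=\max\{r,0\}$. For $P>0$, let $\|x\|_P=(x^TP^{-1}x)^{1/2}$. The function $\operatorname{sgn}$ acts entrywise, and $\operatorname{sgn}0$ may be any number in $[-1,1]$. Solutions are absolutely continuous and satisfy their equations almost everywhere.

**Lemma 1.** Let $g$ be the maximum of finitely many absolutely continuous functions $g_k$. Then $g$ is absolutely continuous and, for almost all $t$, $\dot g(t)=\dot g_k(t)$ for every $k$ with $g_k(t)=g(t)$.

*Proof.* The maximum is a Lipschitz operation. If $g_k(t)=g(t)$, then $g-g_k$ has a minimum at $t$, so its derivative there vanishes if it exists. ∎

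A *capacity* on a finite set $\mathcal N$ is a function $\nu$ on its subsets with $\nu(\emptyset)=0$ and $\nu(Y)\le\nu(Y')$ whenever $Y\subseteq Y'$. The symmetric Choquet integral [20] of $r\in\mathbf R^{\mathcal N}$ is

$$
T_\nu(r)=\int_0^\infty\big[\nu(\{j:r_j>\theta\})-\nu(\{j:r_j<-\theta\})\big]\,d\theta .
$$

It is odd and positively homogeneous, and it is a finite sum once the $r_j$ are sorted.

**Lemma 2.** Suppose that all positive values of $\nu$ lie in $[\underline\nu,\bar\nu]$, where $\underline\nu>0$, and that $\nu(Z)=0$.

(a) If $a\ge0$ and $r_j\ge-a$ for all $j\notin Z$, then $T_\nu(r)\ge-\bar\nu a$. Consequently, $|T_\nu(r)|\le\bar\nu\max_{j\notin Z}|r_j|$.

(b) If in addition $r_j\ge g$ on a set $Y$ with $\nu(Y)>0$, then $T_\nu(r)\ge\underline\nu g-\bar\nu a$.

(c) $|T_\nu(r)-T_\nu(r')|\le2\bar\nu|r-r'|$ for all $r,r'$.

*Proof.* For $\theta\ge a$, the set $\{j:r_j<-\theta\}$ lies in $Z$. The subtracted integral is therefore at most $\bar\nu a$, which together with oddness gives (a). For $0\le\theta<g$, the set $\{j:r_j>\theta\}$ contains $Y$, which gives (b). If $|r-r'|=\epsilon$, then $\{j:r_j>\theta+\epsilon\}\subseteq\{j:r'_j>\theta\}$. This inclusion and its symmetric versions show that each of the two integrals changes by at most $\bar\nu\epsilon$. ∎

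## III. Problem Statement and Motivations

The network is a finite directed graph. It contains followers $\mathcal V=\{1,\dots,N\}$, one or more leaders sharing the state $x_0$, and possibly Byzantine agents, about which nothing is assumed. The dynamics are

$$
\dot x_0=Ax_0+Bu_0,\qquad \dot x_i=Ax_i+B(u_i+w_i),\quad i\in\mathcal V, \tag{1}
$$

with $x_i\in\mathbf R^n$ and $u_i\in\mathbf R^p$. After removing redundant inputs, we take $B$ to have full column rank. The input $u_0$ is locally integrable. The uncertainty $w_i$ is measurable in time and continuous in the states.

Let $\mathcal N_i$ be the set of nodes with a link into follower $i$. For each $j\in\mathcal N_i$, the follower obtains a measurement $y_{ij}(t)$. At time $t$, an unknown set $Z_i(t)\subseteq\mathcal N_i$ of these measurements is false. The others satisfy

$$
y_{ij}=x_i-x_j+\eta_{ij},\qquad j\in\mathcal N_i\setminus Z_i(t), \tag{2}
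$$

where $\eta_{ij}$ is a transient measurement error.

The set $Z_i(t)$ belongs to a nonempty family $\mathcal F_i$, each member of which contains all Byzantine neighbors of $i$. An *attack* is a measurable choice of the sets $Z_i(t)\in\mathcal F_i$ and of the false values. These values need not be bounded, continuous, or consistent between links. The goal is $x_i-x_0\to0$ for all $i\in\mathcal V$ under every attack.

Each follower selects a capacity $\nu_i$ on $\mathcal N_i$. Its null sets are the groups of links that the follower is prepared to disregard. The basic choice is

$$
\nu_i(Y)=\Big(\sum_{j\in Y}a_{ij}-f_i\Big)_+ , \tag{3}
$$

where $a_{ij}>0$ are the link weights and $f_i\ge0$ bounds the total weight of false links at follower $i$.

For $S\subseteq\mathcal V$, call $i\in S$ an *entry* of $S$ if

$$
\nu_i\big(\mathcal N_i\setminus(S\cup Z)\big)>0\quad\text{for all }Z\in\mathcal F_i .
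$$

*Assumption 1:* $\nu_i(Z)=0$ for all $i\in\mathcal V$ and $Z\in\mathcal F_i$.

*Assumption 2:* Every nonempty subset of $\mathcal V$ has an entry.

*Assumption 3:* For some unknown $\delta,\ell,\epsilon_0\ge0$ and some $\lambda>0$,

$$
|w_i-u_0|\le\delta+\ell\max_{j\in\mathcal V}\|x_j-x_0\|,\qquad \|\eta_{ij}(t)\|\le\epsilon_0e^{-\lambda t}.
$$

Assumption 3 covers a bounded leader input together with bounded matched disturbances. With the capacity (3), Assumption 2 takes the following familiar forms. In the last two, the weights are one and $f_i$ is an integer.

- **No faults.** With one leader, $\mathcal F_i=\{\emptyset\}$ and $f_i=0$, the graph must have a directed spanning tree rooted at the leader. This is the assumption of [1].
- **Byzantine agents.** If the false links are those from Byzantine agents, at most $f_i$ of them at follower $i$, every nonempty $S$ needs a member $i$ with at least $f_i+1$ non-Byzantine neighbors outside $S$.
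- **Moving link faults.** If any $f_i$ links of follower $i$ can be false at each instant, every nonempty $S$ needs a member $i$ with at least $2f_i+1$ neighbors outside $S$. For a common $f_i$, this is the strong robustness condition used in [9], [12].

The proof in [1] differentiates the local consensus error and uses a quadratic form built from a fixed Laplacian. Neither step is available here. The measurements need not be differentiable, and the attacker influences which links survive trimming. We therefore work with the tracking errors in a weighted maximum norm.

## IV. Distributed Adaptive Consensus Protocol Design

Choose $\mu\ge0$ and $P>0$ such that

$$
AP+PA^T+2\mu P-2BB^T<0, \tag{4}
$$

and set $K=(B^TP^{-1}B)^{-1}B^TP^{-1}$, so that $KB=I$. Inequality (4) is the one in [1] with $A+\mu I$ in place of $A$. It is feasible exactly when $(A+\mu I,B)$ is stabilizable [1, Remark 1]. Thus every stabilizable pair admits all sufficiently small $\mu\ge0$, and every controllable pair admits all $\mu\geq 0$.

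Let $K_k$ be the $k$-th row of $K$. The protocol is

$$
\begin{aligned}
\xi_{ik}&=T_{\nu_i}\big((K_ky_{ij})_{j\in\mathcal N_i}\big),\qquad k=1,\dots,p,\\
u_i&=-\rho_i(c_i)\,(\xi_i+\beta\operatorname{sgn}\xi_i),\\
\dot c_i&=e^{2\mu t}\big(|\xi_i|^2+\beta|\xi_i|\big),\qquad c_i(0)\ge1 .
\end{aligned}\tag{5}
$$

Here $\beta\in\{0,1\}$, and $\rho_i:[1,\infty)\to[0,\infty)$ is any locally Lipschitz function tending to infinity, for example $\rho_i(c)=c$.

With (3) and $f_i=0$, we have $\xi_i=K\sum_ja_{ij}y_{ij}$. With unit weights and integer $f_i$, each $\xi_{ik}$ is the sum that remains after deleting up to $f_i$ largest positive terms and up to $f_i$ most negative terms.

Let $\underline\nu$ and $\bar\nu$ be the smallest and largest positive values taken by the capacities. They appear only in the analysis. Under Assumption 1, Lemma 2 shows that $\xi_i$ is Lipschitz in the states and is bounded in terms of the correct measurements alone. Hence solutions exist and can be continued while they remain bounded [21].

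Two lemmas prepare the main result.

**Lemma 3.** There are $\alpha,b>0$ with the following property. Let $\dot x=Ax+Bv$, $s=Kx$ and $z=x-Bs$. Then $\dot s=KAx+v$ and

$$
\tfrac12\tfrac{d}{dt}\|z\|_P^2\le-(\mu+\alpha)\|z\|_P^2+b|s|^2,\qquad
\|x\|+|KAx|\le b(\|z\|_P+|s|). \tag{6}
$$

*Proof.* The definition of $K$ gives $B^TP^{-1}z=0$. Since $\dot z=Az+ABs+B(v-\dot s)$,

$$
z^TP^{-1}\dot z=z^TP^{-1}Az+z^TP^{-1}ABs .
$$

Multiplying (4) on both sides by $P^{-1}$ shows that the first term is at most $-(\mu+2\alpha)\|z\|_P^2$ for some $\alpha>0$. The second is at most $\alpha\|z\|_P^2+b|s|^2$ for large $b$. The remaining estimate follows from $x=z+Bs$. ∎

**Lemma 4.** Under Assumptions 1 and 2, there are $\kappa\in(0,\bar\nu]$ and $h_1,\dots,h_N\in[\frac12,1]$ with the following property. Let $m\ge0$, let $\sigma_j\le mh_j$ for all followers, and let $\sigma_j=0$ for all leaders. Suppose that $\sigma_i=mh_i$ for a follower $i$, that $Z\in\mathcal F_i$, and that $r_j=\sigma_i-\sigma_j$ for $j\in\mathcal N_i\setminus Z$. Then

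$$
T_{\nu_i}(r)\ge\kappa m,
$$

whatever the values of $r$ on $Z$.

*Proof.* Put $S_1=\mathcal V$, and obtain $S_{d+1}$ from $S_d$ by removing all entries of $S_d$. By Assumption 2, every follower is removed at some step, which we call its depth. Leaders have depth zero. Let $D$ be the largest depth and $q=\underline\nu/(4\bar\nu)$. Give each node of depth $d$ the weight $h_j=1-q^d$.

Let $i$ have depth $d$. For $j\in\mathcal N_i\setminus Z$ we have $\sigma_j\le m$, so $r_j\ge-mq^d$. The set $Y=\mathcal N_i\setminus(S_d\cup Z)$ has positive capacity and consists of nodes of depth at most $d-1$. On $Y$, therefore,

$$
r_j\ge m(q^{d-1}-q^d)\ge\tfrac34mq^{d-1}.
$$

Lemma 2(b) gives

$$
T_{\nu_i}(r)\ge\tfrac34\underline\nu\, mq^{d-1}-\bar\nu\, mq^d=\tfrac12\underline\nu\, q^{d-1}m .
$$

Take $\kappa=\frac12\underline\nu\, q^{D-1}$. ∎

The weights $h_i$ depend on neither the attack nor the adaptive gains. This is what allows a single Lyapunov function to cover all attacks.

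**Theorem 1.** Suppose that Assumptions 1–3 hold and that $P>0$ solves (4) with $0\le2\mu<\lambda$. Let $\beta=1$; if $\delta=0$, the choice $\beta=0$ is also allowed. Then, under every attack, every maximal solution of (1), (2), (5) exists for all $t\ge0$, each $x_i-x_0$ tends to zero, and each $c_i$ converges to a finite limit. Moreover,

$$
\|x_i(t)-x_0(t)\|\le Ce^{-\mu t},\qquad c_i(t)\le C,\qquad |u_i(t)|\le C . \tag{7}
$$

The constant $C$ depends on the network, the design, the constants in Assumption 3 and the initial values, but not on the attack.

*Proof.* Let $\tilde x_i=x_i-x_0$, $s_i=K\tilde x_i$ and $z_i=\tilde x_i-Bs_i$. Choose a positive multiple $\epsilon(t)$ of $e^{-\lambda t}$ such that $|K\eta_{ij}|\le\epsilon$, and put $\hat\epsilon=4\bar\nu\epsilon/\kappa$. Define

$$
m=\max\Big\{\hat\epsilon,\ \max_{i}\frac{|s_i|}{h_i}\Big\},\qquad
\zeta=\max_i\|z_i\|_P,\qquad \phi(r)=r^2+\beta r .
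$$

Since $|s_i|\le m$ and $\epsilon\le m$, Lemma 2(a) gives

$$
|\xi_i|\le3\bar\nu m . \tag{8}
$$

Let $L=(1+\ell)b$, and note that $\delta=\beta\delta$. Lemmas 1 and 3 give

$$
\dot s_i=u_i+g_i,\qquad |g_i|\le\beta\delta+L(m+\zeta), \tag{9}
$$

$$
\tfrac12\tfrac{d}{dt}\zeta^2\le-(\mu+\alpha)\zeta^2+bm^2, \tag{10}
$$

where $g_i=KA\tilde x_i+w_i-u_0$.

Put $\kappa_1=\min\{1,\kappa/2\}$ and define $\bar\rho$ by

$$
\kappa_1\bar\rho=1+2\delta+\mu+b+2L+2L^2/\alpha . \tag{11}
$$

We use the Lyapunov function

$$
V=\frac{e^{2\mu t}}2(m^2+\zeta^2)+\frac1{\kappa_1}\sum_{i=1}^N\int_{c_i}^\infty\big(\bar\rho-\rho_i(c)\big)_+\,dc .
$$

The integrals are finite because $\rho_i(c)\to\infty$. Below, $\rho_i$ stands for $\rho_i(c_i)$, and $t$ lies outside the null set on which Lemma 1 or the differential equations fail.

Suppose first that $m>\hat\epsilon$. Then $|s_{ik}|=h_im$ for some $i$ and $k$. Since $T_{\nu_i}$ is odd, we may assume $s_{ik}=h_im$. Apply Lemma 4 with $\sigma_j=s_{jk}$ and $Z=Z_i(t)$, and use Lemma 2(c) for the measurement errors. This gives

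$$
\xi_{ik}\ge\kappa m-2\bar\nu\epsilon\ge\kappa m/2\ge\kappa_1m>0 . \tag{12}
$$

Consequently,

$$
u_{ik}\le-\kappa_1\rho_i(m+\beta),\qquad \phi(|\xi_i|)\ge\kappa_1^2\phi(m).
$$

By Lemma 1, $\dot m=\dot s_{ik}/h_i$. Since $1\le1/h_i\le2$, (9) yields

$$
m\dot m\le-\kappa_1\rho_i\phi(m)+2m(\beta\delta+Lm+L\zeta).
$$

The first term satisfies

$$
-\kappa_1\rho_i\phi(m)\le-\kappa_1\bar\rho\,\phi(m)+\kappa_1^{-1}(\bar\rho-\rho_i)_+\,\phi(|\xi_i|).
$$

If instead $m=\hat\epsilon$, then $\dot m=-\lambda\hat\epsilon<0$ by Lemma 1. In both cases,

$$
\begin{aligned}
m\dot m\le{}&-\kappa_1\bar\rho\,\phi(m)+\kappa_1\bar\rho\,\phi(\hat\epsilon)+2m(\beta\delta+Lm+L\zeta)\\
&+\frac1{\kappa_1}\sum_{j=1}^N(\bar\rho-\rho_j)_+\,\phi(|\xi_j|).
\end{aligned}\tag{13}
$$

Because $\dot c_j=e^{2\mu t}\phi(|\xi_j|)$, the last sum is cancelled in $\dot V$ by the derivative of the integrals. Combining (10), (11), (13) and $2Lm\zeta\le\frac\alpha2\zeta^2+\frac{2L^2}\alpha m^2$, we obtain

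$$
\dot V\le e^{2\mu t}\Big[-\phi(m)-\frac\alpha2\zeta^2+\kappa_1\bar\rho\,\phi(\hat\epsilon)\Big].
$$

Therefore

$$
V(t)+\int_0^te^{2\mu\tau}\Big(\phi(m)+\frac\alpha2\zeta^2\Big)d\tau\le R:=V(0)+\kappa_1\bar\rho\int_0^\infty e^{2\mu\tau}\phi(\hat\epsilon)\,d\tau . \tag{14}
$$

The number $R$ is finite because $\lambda>2\mu$, and it does not involve the attack. From (6), (8) and (14),

$$
\|\tilde x_i(t)\|\le2b\sqrt R\,e^{-\mu t},\qquad c_i(t)\le c_i(0)+(1+3\bar\nu)^2R .
$$

Thus the solution exists for all time, the nondecreasing functions $c_i$ converge, and (8) bounds the inputs. This proves (7).

Finally, $\tilde x_i$ is square integrable by (14), and its derivative is essentially bounded. Barbalat's lemma gives $\tilde x_i\to0$, including when $\mu=0$. ∎

**Remark 1.** The setting of [1, Theorem 1] is $\mathcal F_i=\{\emptyset\}$ and $u_0=w_i=\eta_{ij}=0$. There one may use (3) with $f_i=0$ and take $\beta=\mu=0$. The protocol is then time invariant and locally Lipschitz, and it uses the same measurement as [1], with one adaptive scalar per follower.

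For $\mu>0$, the rate in (7) is independent of the graph. Clocks need not be aligned, since an offset only rescales $c_i$ and can be absorbed into $\rho_i$.

**Remark 2.** The feedback can be made continuous by replacing $\operatorname{sgn}\xi_i$ with $\operatorname{sat}(e^{\lambda't}\xi_i)$. Here $\operatorname{sat}$ is the entrywise unit saturation and $\lambda'>2\mu$. To see this, decrease $\lambda$ so that $2\mu<\lambda\le\lambda'$, and choose $\epsilon(t)\ge e^{-\lambda t}/(2\bar\nu)$. The value of the sign term is used only after (12), where $\xi_{ik}>2\bar\nu\epsilon$ and the saturation equals one. The proof is otherwise unchanged.

**Remark 3.** Relative outputs suffice when the standard unknown-input observer exists [22]. Let the output matrix $E$ satisfy $\operatorname{rank}EB=p$, and put $H=B(EB)^\dagger$, where $\dagger$ denotes the pseudoinverse. Suppose that $F=(I-HE)A+GE$ is Hurwitz for some $G$. On each link, pass the measured relative output $o_{ij}$ through

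$$
y_{ij}=\omega_{ij}+Ho_{ij},\qquad \dot\omega_{ij}=(I-HE)Ay_{ij}+G(Ey_{ij}-o_{ij}).
$$

If $o_{ij}\equiv E(x_i-x_j)$, then (2) holds with $\dot\eta_{ij}=F\eta_{ij}$, because $(I-HE)B=0$. Theorem 1 therefore applies, for sufficiently small $\mu$, to constant sets $Z_i$ and locally integrable false outputs.

We next show that no other local design tolerates more faults. For the rest of this section, $u_0=w_i=\eta_{ij}=0$ and all signals are locally bounded.

A *local rule* is a deterministic causal map from the signals $(y_{ij})_{j\in\mathcal N_i}$ to $u_i$. It may be nonlinear, time varying, and of unlimited memory. We call a collection of rules:

- *well posed* if every group of followers, driven by given signals from outside the group, has a solution that either exists for all time or escapes to infinity in finite time;
- *quiet* on a network if, whenever all followers start at $x_0(0)$, all inputs remain zero under every attack;
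- *successful* on a network if, for all initial states and attacks, no solution escapes and every solution satisfies $x_i-x_0\to0$ for all $i$.

Quietness means that an attacker cannot disturb an agreement that holds from the start. A rule *ignores* $Y\subseteq\mathcal N_i$ if it returns $u_i\equiv0$ whenever $y_{ij}\equiv0$ for all $j\notin Y$. Subsets of ignored sets are ignored. Hence

$$
\nu_i^*(Y)=\begin{cases}0,&\text{if }Y\text{ is empty or ignored},\\1,&\text{otherwise}\end{cases}
$$

is a capacity. It is determined by the rule of follower $i$ alone.

**Theorem 2.** Suppose that $A$ is not Hurwitz. If well-posed local rules are quiet and successful on a network, then $(A,B)$ is stabilizable and Assumptions 1 and 2 hold for the capacities $\nu_i^*$. Consequently, protocol (5) with these capacities has the properties in Theorem 1 on every such network.

*Proof.* An uncontrollable mode of $x_i-x_0$ evolves freely, so success requires stabilizability.

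Fix $i$ and $Z\in\mathcal F_i$. Start all followers at $x_0(0)$, take $Z_i(t)\equiv Z$, and place arbitrary signals on the links in $Z$. Choose any attack at the other followers. By quietness all inputs vanish, so all correct measurements vanish too. The rule of follower $i$ has thus returned zero for arbitrary signals on $Z$ and zero signals elsewhere. Hence $Z$ is ignored, and so is the empty set. This proves Assumption 1.

Now suppose that a nonempty set $S$ has no entry. For each $i\in S$ there is then $Z_i\in\mathcal F_i$ such that $Y_i=\mathcal N_i\setminus(S\cup Z_i)$ is ignored. Let the links in $Z_i$ report zero. Choose $v$ with $e^{At}v\not\to0$, and set

$$
x_0\equiv0,\qquad x_i(t)=e^{At}v\quad(i\in S).
$$

Let the other followers evolve under their rules, driven by these trajectories and any attack.

Each $i\in S$ receives zero on every link outside $Y_i$. Its rule returns $u_i=0$, which is consistent with the prescribed motion. We have constructed a solution of the whole network that either escapes or fails to reach consensus. This contradicts success and proves Assumption 2. ∎

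**Corollary 1.** Let $(A,B)$ be stabilizable and $A$ not Hurwitz. Well-posed, quiet and successful local rules exist if and only if every nonempty $S\subseteq\mathcal V$ contains an $i$ such that

$$
\mathcal N_i\setminus S\not\subseteq Z\cup Z'\qquad\text{for all }Z,Z'\in\mathcal F_i . \tag{15}
$$

*Proof.* If such rules exist, Theorem 2 provides an entry $i$ of $S$. Then $\nu_i^*(\mathcal N_i\setminus(S\cup Z))>0=\nu_i^*(Z')$, which implies (15).

Conversely, take $\nu_i(Y)=\min_{Z\in\mathcal F_i}\sum_{j\in Y\setminus Z}a_{ij}$. Assumption 1 holds by construction, and Assumption 2 follows from (15). Protocol (5) with $\beta=0$ is successful by Theorem 1. It is locally Lipschitz, so it is well posed and has unique solutions. By Lemma 2(a), free motion at consensus is a solution under every attack, so the protocol is quiet. ∎

**Remark 4.** A rule that must remain quiet whichever $f_i$ of its neighbors are Byzantine ignores every set of at most $f_i$ links. For such rules, Theorem 2 shows that the condition on $f_i+1$ non-Byzantine neighbors in Section III is necessary. For moving link faults, (15) is exactly the condition on $2f_i+1$ neighbors.

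## V. Extensions to the Case without a Leader

Suppose now that there is no leader, that $N\ge2$, and that $w_i=\eta_{ij}=0$. The goal is $x_i-x_j\to0$ for all $i,j\in\mathcal V$.

*Assumption 4:* Of any two disjoint nonempty subsets of $\mathcal V$, at least one has an entry.

Without faults, this says that the graph has a directed spanning tree. For $f$ moving link faults per agent, it is $(2f+1)$-robustness [7]. The fixed depths of Lemma 4 are no longer available. Instead, we compare the network with one in which all agents use the same gain.

**Lemma 5.** Let Assumptions 1 and 4 hold, and let $\rho>0$ be constant. Suppose that scalar functions $\sigma_i$ satisfy

$$
\dot\sigma_i=-\rho\,T_{\nu_i}(r^i)+v_i,\qquad r^i_j=\sigma_i-\sigma_j\quad\text{for }j\in\mathcal N_i\setminus Z_i(t),
$$

where $|v_i(t)|\le v(t)$ and $v$ is locally integrable. Put $\Delta=\max_i\sigma_i-\min_i\sigma_i$ and

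$$
\tau=\frac N{2\bar\nu\rho},\qquad q_0=\frac{\underline\nu}{8\bar\nu},\qquad\vartheta=\frac{q_0^N}2 .
$$

Then, for $t\ge t_0$,

$$
\Delta(t)\le\Delta(t_0)+2\int_{t_0}^tv,\qquad
\Delta(t_0+\tau)\le(1-\vartheta)\Delta(t_0)+2\int_{t_0}^{t_0+\tau}v . \tag{16}
$$

*Proof.* By Lemma 2(a), $T_{\nu_i}(r^i)$ is nonnegative at an agent attaining the maximum and nonpositive at one attaining the minimum. Lemma 1 then shows that

$$
\pi_i(t)=\max_j\sigma_j(t_0)+\int_{t_0}^tv-\sigma_i(t),\qquad
\pi_i'(t)=\sigma_i(t)-\min_j\sigma_j(t_0)+\int_{t_0}^tv
$$

are nonnegative. This proves the first inequality.

For $l=0,\dots,N$, put $t_l=t_0+l\tau/N$ and $\gamma_l=q_0^l\Delta(t_0)/2$, and define

$$
S_l=\{i:\pi_i(t_l)<\gamma_l\},\qquad S_l'=\{i:\pi_i'(t_l)<\gamma_l\}.
$$

These two sets are disjoint because $\pi_i+\pi_i'\ge\Delta(t_0)$.

On correct links, $r_j^i=\pi_j-\pi_i\ge-\pi_i$. Hence

$$
\dot\pi_i\ge\rho\,T_{\nu_i}(r^i)\ge-\rho\bar\nu\pi_i .
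$$

For $j\notin S_l$, it follows that $\pi_j\ge e^{-1/2}\gamma_l\ge\gamma_l/2$ throughout $[t_l,t_{l+1}]$. In particular, $S_{l+1}\subseteq S_l$.

If $i$ is an entry of $S_l$, apply Lemma 2(b) with $Y=\mathcal N_i\setminus(S_l\cup Z_i(t))$ and $g=\gamma_l/2-\pi_i$. On the same interval this gives

$$
\dot\pi_i\ge\rho\,(\underline\nu\gamma_l/2-2\bar\nu\pi_i).
$$

Thus $\pi_i(t_{l+1})\ge(1-e^{-1})\underline\nu\gamma_l/(4\bar\nu)\ge\gamma_{l+1}$, so $i\notin S_{l+1}$. The same statements hold for $S_l'$ by oddness.

By Assumption 4, one of the two sets loses a member at every step at which both are nonempty. Hence $S_N$ or $S_N'$ is empty. Either case improves the first inequality at $t=t_N$ by $\gamma_N=\vartheta\Delta(t_0)$. ∎

**Theorem 3.** In the leaderless setting above, let Assumptions 1 and 4 hold and let $P>0$ solve (4). Use (5) with $\beta=0$ and $\rho_i(c)=\ln c$. Then, under every attack, the solution exists for all $t\ge0$, each $c_i$ converges, and $e^{\mu t}(x_i-x_j)\to0$ for all $i,j\in\mathcal V$. The gains and the quantities $e^{\mu t}\|x_i-x_j\|$ have bounds independent of the attack.

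Conversely, suppose that $A$ is not Hurwitz. If well-posed local rules achieve leaderless consensus under every attack, and apply no input under any attack when all initial states agree, then their capacities $\nu_i^*$ satisfy Assumptions 1 and 4.

*Proof.* Multiply all states, inputs and measurements by $e^{\mu t}$. By homogeneity, this replaces $A$ with $A+\mu I$ and $\mu$ with zero. We may therefore assume $\mu=0$.

Let $s_i=Kx_i$, $z_i=x_i-Bs_i$, and

$$
\Delta=\max_{i,j}|s_i-s_j|,\qquad \zeta=\max_{i,j}\|z_i-z_j\|_P .
$$

Fix $t^*$ in the interval of existence, and let $\|\cdot\|_2$ and $\|\cdot\|_\infty$ denote norms on $[0,t^*]$. Lemmas 1 and 3, applied to the differences $x_i-x_j$, give

$$
\tfrac12\zeta(t)^2+\alpha\int_0^t\zeta^2\le\tfrac12\zeta(0)^2+b\int_0^t\Delta^2 . \tag{17}
$$

For a constant $\rho_0>0$ chosen below, set

$$
c^0=\max\{e^{\rho_0},\max_ic_i(0)\},\qquad c^*=\max\{e^{\rho_0},\max_ic_i(t^*)\},\qquad\rho=\ln c^* .
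$$

The vectors $\sigma_i=s_i-\int_0^tKAx_1$ have the same differences as the $s_i$, and they satisfy

$$
\dot\sigma_i=-\rho\,\xi_i+v_i,\qquad v_i=\ln(c^*/c_i)\,\xi_i+KA(x_i-x_1).
$$

The logarithm keeps the mismatch between the gains small. Indeed, since $\dot c_i=|\xi_i|^2$,

$$
\int_0^{t^*}\ln^2(c^*/c_i)\,|\xi_i|^2dt\le\int_0^{c^*}\ln^2(c^*/c)\,dc=2c^* .
$$

Put $v=\max_i|v_i|$. By (6) and (17), there is $b_1>0$, depending only on $\alpha$ and $b$, such that

$$
\|v\|_2\le\sqrt{2Nc^*}+b_1\big(\|\Delta\|_2+\zeta(0)\big). \tag{18}
$$

Apply Lemma 5 to each coordinate and take the maximum. For $0\le t\le t^*$,

$$
\Delta(t)\le2\int_{(t-\tau)_+}^tv+
\begin{cases}\Delta(0),&t<\tau,\\(1-\vartheta)\Delta(t-\tau),&t\ge\tau.\end{cases}
$$

Young's convolution inequality and the Cauchy–Schwarz inequality give, respectively,

$$
\vartheta\|\Delta\|_2\le\sqrt\tau\,\Delta(0)+2\tau\|v\|_2,\qquad
\vartheta\|\Delta\|_\infty\le\Delta(0)+2\sqrt\tau\,\|v\|_2 . \tag{19}
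$$

Choose $\rho_0$, independently of $t^*$ and the attack, so large that $\rho\ge\rho_0$ implies

$$
\tau\le1,\qquad4b_1\tau\le\vartheta,\qquad8\bar\nu\sqrt{2N}\,\tau\le\vartheta .
$$

With $R_0=2\Delta(0)/\vartheta+\zeta(0)$, (18) and (19) yield

$$
\|\Delta\|_2\le R_0+\frac{\sqrt{c^*}}{2\bar\nu}.
$$

On the other hand, $|\xi_i|\le\bar\nu\Delta$ by Lemma 2(a), so $\sqrt{c^*}\le\sqrt{c^0}+\bar\nu\|\Delta\|_2$. Together these give

$$
\sqrt{c^*}\le2\big(\sqrt{c^0}+\bar\nu R_0\big).
$$

Thus $c^*$ and $\|\Delta\|_2$ are bounded independently of $t^*$ and the attack. By (17)–(19), so are $\|\zeta\|_2$, $\|\zeta\|_\infty$ and $\|\Delta\|_\infty$. The inputs are therefore bounded, the solution exists for all time, and the gains converge. Each $x_i-x_j$ is square integrable with bounded derivative, so it tends to zero.

For the converse, Assumption 1 follows as in Theorem 2. If two disjoint nonempty sets have no entry, use the construction in that proof for both. Place one set on the zero trajectory and the other on $e^{At}v_0$, where $e^{At}v_0\not\to0$. Neither set applies any input, and consensus fails. ∎

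## VI. Illustrative Example

The following example can be checked by hand. Take the exponentially unstable agent and the matrix $P$ given by

$$
A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad P=\frac12\begin{bmatrix}1&-1\\-1&2\end{bmatrix}.
$$

The left side of (4) has first diagonal entry $\mu-1$ and determinant $(\frac32-\mu)(\frac12-\mu)$. Hence (4) holds for $0\le\mu<\frac12$, and $K=[\,1\ \ 1\,]$.

Let three leaders with a common state be numbered $-2,-1,0$. Follower $i$ has links of unit weight from $i-3$, $i-2$, $i-1$, and from any additional followers. At each instant, any one link of each follower may be false. Under the protocol of [1], that link can cancel the sum of the others, so that no follower ever applies an input.

Now use (3) and (5) with $f_i=1$ and $\beta=1$. The smallest member of any nonempty set of followers has three neighbors outside that set, so Assumption 2 holds. Theorem 1 gives consensus and convergent gains for every $N$, every attack and every bounded $u_0$.

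If one link from a leader to follower 1 is deleted, no follower has more than two leaders as neighbors. Then (15) fails for $S=\mathcal V$, and no well-posed, quiet local rules are successful.

## VII. Conclusion

Fully distributed consensus of stabilizable linear agents on directed graphs remains possible with Byzantine links and an unknown bounded leader input. The attacker cannot drive the adaptive gains beyond a fixed bound. For agents that are not asymptotically stable, the required redundancy is the least possible among deterministic, well-posed local rules that stay idle at consensus.

Some cases remain open. Persistent noise on correct links is not covered and can make the gains drift, as it can in [1]. The leaderless theorem excludes disturbances. The use of relative outputs is limited to agents that admit an unknown-input observer.

## References

[1] Z. Li, G. Wen, Z. Duan, and W. Ren, "Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs," *IEEE Trans. Autom. Control*, vol. 60, 2015; arXiv:1312.7377.

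[2] Y. Lv, Z. Li, Z. Duan, and G. Feng, "Novel distributed robust adaptive consensus protocols for linear multi-agent systems with directed graphs and external disturbances," arXiv:1511.01331, 2015.

[3] Y. Lv, Z. Li, Z. Duan, and J. Chen, "Fully distributed adaptive output feedback protocols for linear multi-agent systems with directed graphs: A sequential observer design approach," arXiv:1511.01297, 2015.

[4] A. A. Stoorvogel, A. Saberi, and D. Nojavanzadeh, "Scale-free δ-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances," arXiv:2602.10523, 2026.

[5] X. Hou, X. Zong, and Y. He, "Fully distributed consensus control for stochastic multi-agent systems under undirected and directed topologies," arXiv:2603.13862, 2026.

[6] D. Dolev, N. A. Lynch, S. S. Pinter, E. W. Stark, and W. E. Weihl, "Reaching approximate agreement in the presence of faults," *J. ACM*, vol. 33, 1986.

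[7] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[8] N. H. Vaidya, L. Tseng, and G. Liang, "Iterative approximate Byzantine consensus in arbitrary directed graphs," in *Proc. ACM PODC*, 2012.

[9] J. Usevitch and D. Panagou, "Resilient leader-follower consensus to arbitrary reference values in time-varying graphs," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[10] H. Rezaee, T. Parisini, and M. M. Polycarpou, "Resiliency in dynamic leader–follower multiagent systems," *Automatica*, vol. 125, 2021.

[11] H. J. LeBlanc and X. Koutsoukos, "Resilient first-order consensus and weakly stable, higher order synchronization of continuous-time networked multiagent systems," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

[12] A. Mitra and S. Sundaram, "Byzantine-resilient distributed observers for LTI systems," *Automatica*, vol. 108, 2019.

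[13] J. Yan, C. Deng, and C. Wen, "Resilient output regulation in heterogeneous networked systems under Byzantine agents," *Automatica*, vol. 133, 2021.

[14] M. Hirt and U. Maurer, "Player simulation and general adversary structures in perfect multiparty computation," *J. Cryptology*, vol. 13, 2000.

[15] A. Pagourtzis, G. Panagiotakos, and D. Sakavalas, "Reliable broadcast with respect to topology knowledge," *Distributed Computing*, vol. 30, 2017.

[16] V. I. Utkin, *Sliding Modes in Control and Optimization*. Springer, 1992.

[17] Z. Li, X. Liu, W. Ren, and L. Xie, "Distributed tracking control for linear multiagent systems with a leader of bounded unknown input," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[18] Z. Sun, A. Rantzer, Z. Li, and A. Robertsson, "Distributed adaptive stabilization," arXiv:2105.14004, 2021.

[19] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Systems & Control Letters*, vol. 6, 1985.

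[20] J. Šipoš, "Integral with respect to a pre-measure," *Mathematica Slovaca*, vol. 29, 1979.

[21] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[22] M. L. J. Hautus, "Strong detectability and observers," *Linear Algebra Appl.*, vol. 50, 1983.
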